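# NEAR-TIGHT BOUNDS ON THE STABILITY OF PROJECTIONS ONTO THE OPTIMAL FACE OF A BOUNDED VARIABLE LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how stable a projection onto the optimal face of a bounded variable linear program can be. A projection is any map from the open box of bounds to the relative interior of the face that fixes the points of the face. Errors are measured relative to the distances to the bounds, in the worst case over faces in $n$ variables and over all points of the box. For input errors of size $t\le1$, the best output error is $\min\{t\sqrt n,\ t^{2/3}n^{1/6},\ 1\}$ up to logarithmic factors. The lower bound allows nonlinear and discontinuous maps. In the middle range, the map attaining the upper bound depends on $t$ and is not claimed to be efficient. The largest input error compatible with a fixed output error is of order $n^{-1/4}$, up to a factor $\sqrt{\log n}$. We also give a convex projection model with global Lipschitz constant $2\sqrt n$, which is optimal in the worst case within a factor of 8.

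**Key words.** finite termination, linear programming, Lipschitz retraction, lower bound, optimal face, weighted projection

**AMS subject classifications.** 90C05, 90C31, 46B80

## 1. Introduction.

Once an interior-point method has determined which variables lie at their bounds, it must still move the remaining variables onto the optimal face. Williams, El-Bakry, and Tapia [16] measure this move relative to the distance of each variable from its nearest bound. Their linear models respect the bounds when the iterate is close enough to the face. They also propose a nonlinear model that preserves positivity at any distance.

We ask how far such models can be improved. If two iterates agree to a given relative accuracy, how closely can the two computed solutions be made to agree? We allow every possible model, at any computational cost.

The theory of linear projections suggests that errors must be magnified by a factor of order $\sqrt n$. We show that, up to logarithms, this is correct only for errors below $1/n$. Above that level a different power law holds.

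### 1.1. Background.

Consider a linear program with equality constraints and finite bounds, and suppose that its optimal partition is known. After deleting the variables that are fixed at a bound, the relative interior of the optimal face is a nonempty set

$$\Theta=\{x\in\Omega: Ax=b\},\qquad \Omega=\{x\in\mathbf R^n:0<x<u\}.$$

We call any such set a *face*. Each one arises from a linear program: add a variable in $[0,1]$ and minimize it.

For $x,y\in\Omega$ define

$$d(x,y)=\max_j\left|\log\frac{x_j}{u_j-x_j}-\log\frac{y_j}{u_j-y_j}\right|.\tag{1}$$

If $d(x,y)\le t$, then all variables and slacks of $x$ and $y$ agree within a factor $e^t$. Conversely, such agreement implies $d(x,y)\le 2t$. To first order, $d(x,x+h)$ lies between $\|D^{-1}h\|_\infty$ and $2\|D^{-1}h\|_\infty$, where $D=\operatorname{diag}(\min(x_j,u_j-x_j))$ is the weighting matrix of [16].

### 1.2. Framework and Main Results.

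A *projection* is a map $r:\Omega\to\Theta$ with $r(x)=x$ for all $x\in\Theta$. We assume no regularity. Its stability at accuracy $t$ is

$$\omega_r(t)=\sup\{d(r(x),r(y)): x,y\in\Omega,\ d(x,y)\le t\}.$$

Set

$$\Phi_n(t)=\min\{t\sqrt n,\ t^{2/3}n^{1/6},\ 1\}.$$

The minimum passes from one term to the next at $t=1/n$ and at $t=n^{-1/4}$.

**THEOREM 1.1.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(i) There is an explicit face on which every projection satisfies $\omega_r(t)\ge c\,\Phi_n(t)/\sqrt{\log n}$ for all $0<t\le1$.*

*(ii) For every face and every $0<t\le 1$, some continuous projection satisfies $\omega_r(t)\le C\,\Phi_n(t)\log n$.*

When the output tolerance is fixed, however large, we obtain a sharper statement.

**THEOREM 1.2.** *For each $\eta>0$ there are $c_\eta,C_\eta>0$ such that the following hold for all sufficiently large $n$.*

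*(i) There is a face on which no projection satisfies $\omega_r(t)\le\eta$ with $t>C_\eta n^{-1/4}$.*

*(ii) Every face has a continuous projection with $\omega_r(t)\le\eta$ at $t=c_\eta n^{-1/4}/\sqrt{\log n}$.*

Both theorems concern arbitrary points of the box. We do not claim the lower bounds for procedures that receive only well-centered iterates.

### 1.3. Notation.

Write $N=2n$ and $\tilde x=(x,u-x)\in\mathbf R^N$. Let

$$V=\{(v',v''): v'+v''=\mu u,\ Av'=\mu b\ \text{ for some }\mu\in\mathbf R\},$$

and let $\mathcal K$ be the cone of positive vectors in the subspace $V$. Each $v\in\mathcal K$ is a positive multiple of $\tilde x$ for a unique $x\in\Theta$, which we denote by $[v]$.

Logarithms and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For positive vectors put $T(v,w)=\|\log v-\log w\|_\infty$. Directly from (1),

$$T(\tilde x,\tilde y)\le d(x,y),\qquad d([v],[w])\le\min\{2T(v,w),\ \sqrt2\,\|\log v-\log w\|\}.\tag{2}$$

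The space $(\Omega,d)$ is isometric to $(\mathbf R^n,\|\cdot\|_\infty)$, and $\Theta$ is closed in it. In particular, nearest points in $\Theta$ exist.

Section 2 reviews earlier work, and Section 3 collects four lemmas. Section 4 constructs the projections. Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2. Historical Overview.

Ye [17] and Mehrotra and Ye [12] obtained points on the optimal face by orthogonal projection and by Gaussian elimination. Ye [18] weighted the projection by the iterate, and Williams, El-Bakry, and Tapia [16] extended these methods to upper bounds. Stewart [15] bounded weighted projections uniformly over the weights, in the Euclidean norm and with a constant depending on $A$.

Projections onto linear subspaces are well understood in the maximum norm. The theorem of Kadec and Snobar [6] gives norm at most the square root of the dimension. Foucart and Skrzypek [4] study the matching lower bounds, and Krieg, Pozharska, Ullrich, and Ullrich [9] attain this order by least squares. Lindenstrauss [11] showed that Lipschitz retractions do no better than linear projections; see also [1, Chapter 7]. For a subspace, rescaling makes the best value of $\omega_r(t)$ proportional to $t$. This theory therefore describes only the limit $t\to0$ of our problem.

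For the global geometry, Bernig [2] proved that the Hilbert metric of a polytope is bi-Lipschitz equivalent to a norm, with constants depending on the polytope. Nussbaum and Walsh [14] studied interpolation with exponential coefficients in Thompson's metric $T$. Lemma 3.3 is a simple estimate of that kind. We know of no earlier determination of the worst-case stability defined above.

Several of our tools have precedents.

- Smoothing by convolution is standard in Lipschitz extension [5].
- A quadratic plus a logarithmic barrier was used for matrix scaling by Khachiyan and Kalantari [8].
- Approximation of zonoids by random sums is classical [3].
- Our lower bounds are closest in spirit to Kalton [7] and to the $n^{1/4}$ lower bound of Mendel and Naor [13] for extending Banach space valued maps from Euclidean subsets. There, too, a good extension yields an approximate right inverse of a linear map, which averaging rules out. Here the bound constraints force the right inverse, and only $O(n)$ inequalities are involved.

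## 3. Technical Results.

**LEMMA 3.1.** *For every projection and all $K,t>0$, we have $\omega_r(Kt)\le(1+K)\,\omega_r(t)$.*

*Proof.* Divide a segment in the coordinates (1) into $\lceil K\rceil$ equal pieces. □

The next lemma shows that Gaussian averaging converts a Lipschitz estimate with an additive error into a true Lipschitz estimate, on the logarithmic scale.

**LEMMA 3.2.** *Let $\gamma,\sigma>0$. Let $f:\mathbf R^N\to(0,\infty)$ be continuous, with $f(\xi+h)\le e^{2\|h\|_\infty+\gamma}f(\xi)$ for all $\xi,h$. Put $G(h)=\mathbf E f(\xi+h)$, where $\xi$ is centered Gaussian with covariance $\sigma^2I$. Then*

$$\log\frac{G(h)}{G(0)}\le\Big(2+\frac{\sqrt{2\gamma N}}{\sigma}\Big)\|h\|_\infty .$$

*Proof.* Translates of $f$ satisfy the same hypothesis. By subdividing $h$, we may therefore assume that $t=\|h\|_\infty>0$ is small enough that $s=\sigma\sqrt{2\gamma/N}/t\ge1$. The function

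$$\varphi(\alpha)=\log\frac{G(\alpha h)}{G(0)}+\frac{\alpha^2\|h\|^2}{2\sigma^2}
=\log\frac{\mathbf E\,[f(\xi)e^{\alpha h^T\xi/\sigma^2}]}{\mathbf E f(\xi)}$$

is convex by Hölder's inequality, and $\varphi(0)=0$. Hence

$$\log\frac{G(h)}{G(0)}\le\varphi(1)\le\frac{\varphi(s)}s\le 2t+\frac\gamma s+\frac{sNt^2}{2\sigma^2}=2t+\frac{t\sqrt{2\gamma N}}\sigma .\qquad\square$$

**LEMMA 3.3.** *Let $M\ge1$, and let $v,w$ be positive vectors with $T(v,w)\le M$. Put $\psi(\alpha)=e^{4M\alpha}-1$ and $g(\alpha)=\psi(1-\alpha)v+\psi(\alpha)w$. Then $T(g(\alpha),g(\alpha'))\le8M|\alpha-\alpha'|$ for $\alpha,\alpha'\in[0,1]$.*

*Proof.* One of the two coefficients is at least $e^{2M}-1\ge2e^M$. Thus $g\ge2e^M\min(v,w)\ge v+w$, and $|g'|\le4M(g+v+w)\le8Mg$. □

For the last lemma, let $g$ be uniform on $\{-1,1\}^k$ and put $\kappa_0=k^{-1}\mathbf E|\sum_i g_i|$. Note that $\kappa_0\le k^{-1/2}$.

**LEMMA 3.4.** *Let $0<\delta<1$ and $J\ge12k/\delta^2$. There are $g_1,\dots,g_J\in\{-1,1\}^k$ such that, for every $v\in[-1,1]^k$, the system*

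$$\frac1J\sum_{j=1}^J z_jg_j=(1-\delta)^2\kappa_0\,v\tag{3}$$

*has a solution with $\|z\|_\infty\le1-\delta$.*

*Proof.* Let $h(y)=\mathbf E|g^Ty|$. For a sign vector $s$, symmetry gives $\mathbf E[g\operatorname{sgn}(g^Ts)]=\kappa_0s$. Hence $h(y)\ge\kappa_0\|y\|_1$. Khintchine's inequality also gives $h(y)\ge\|y\|/\sqrt3$.

Draw the $g_j$ independently, and let $\varepsilon_j$ be independent random signs. The symmetrization and contraction inequalities [10] give

$$\mathbf E\sup_{\|y\|=1}\Big(h(y)-\frac1J\sum_j|g_j^Ty|\Big)\le\frac2J\,\mathbf E\Big\|\sum_j\varepsilon_jg_j\Big\|\le2\sqrt{\frac kJ}\le\frac\delta{\sqrt3}.$$

For some choice of the $g_j$, therefore, $J^{-1}\sum_j|g_j^Ty|\ge(1-\delta)h(y)\ge(1-\delta)\kappa_0\|y\|_1$ for all $y$. Comparing support functions, the set $\{J^{-1}\sum z_jg_j:\|z\|_\infty\le1\}$ contains $(1-\delta)\kappa_0[-1,1]^k$. Multiply this inclusion by $1-\delta$. □

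## 4. Mathematical Models.

The nonlinear model of [16, Section 4.3] sends a positive vector $a$ to the minimizer of $\sum_j(x_j-a_j)^2/(x_ja_j)$ subject to $Ax=b$, $x>0$. It is not globally stable at any accuracy.

To see this, take $x_1+x_2=1$ and $u=(2,2)$. The input $(\epsilon,\epsilon)$ is sent to $(1/2,1/2)$. For the input $a=(\epsilon,e^{t/2}\epsilon)$, the optimality condition gives $a_1/x_1^2\ge1/a_1-1/a_2$, so $x_1^2\le\epsilon^2/(1-e^{-t/2})$. Letting $\epsilon\to0$ shows that $\omega_r(t)=\infty$ for every $t>0$.

### 4.1. Homogeneous Model.

We remove this defect by working on the cone $\mathcal K$. For positive $a\in\mathbf R^N$, let $p(a)$ solve

$$\text{minimize}\quad\sum_{i=1}^N\Big(\frac{v_i^2}{2a_i^2}-\log v_i\Big)\qquad\text{subject to}\quad v\in\mathcal K.\tag{4}$$

Set $r_0(x)=[p(\tilde x)]$.

**THEOREM 4.1.** *On every face, $r_0$ is a projection, and for all $x,y\in\Omega$,*

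$$d(r_0(x),r_0(y))\le\min\{2\sqrt n\;d(x,y),\ \ 2d(x,y)+3\log 2n\}.$$

*Proof.* The objective has a positive definite Hessian and compact level sets. Thus $p$ is well defined, and it is smooth by the implicit function theorem. The unconstrained minimizer is $a$, so $p(a)=a$ on $\mathcal K$, and $r_0$ is a projection.

Write $v=p(a)$ and $\rho_i=v_i/a_i$. The optimality condition is

$$\sum_i\Big(\frac{v_i}{a_i^2}-\frac1{v_i}\Big)h_i=0\qquad\text{for all }h\in V.\tag{5}$$

Taking $h=v$ gives $\sum_i\rho_i^2=N$.

Differentiate (5) along a curve of inputs, and then take $h=\dot v$. With $\xi_i=\dot v_i/v_i$ and $\zeta_i=\dot a_i/a_i$, we obtain

$$\sum_i(1+\rho_i^2)\xi_i^2=2\sum_i\rho_i^2\zeta_i\xi_i\le\sum_i\rho_i^2(\zeta_i^2+\xi_i^2).$$

Therefore $\|\xi\|^2\le N\|\zeta\|_\infty^2$. Integrating along a segment in $\log a$ gives $\|\log p(a)-\log p(a')\|\le\sqrt N\,T(a,a')$. By (2), this proves the first bound.

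For the second, let $t=T(a,a')$. Since $p(a')\le\sqrt N a'$, the vector $h=e^{-t}p(a')/\sqrt N\in\mathcal K$ satisfies $h\le a$. By (5),

$$\sum_i\frac{h_i}{v_i}=\sum_i\rho_i\frac{h_i}{a_i}\le\sum_i\rho_i\le N.$$

Hence $h\le Nv$. Exchanging $a$ and $a'$ gives

$$T(p(a),p(a'))\le T(a,a')+\gamma,\qquad\gamma=\tfrac32\log N.\tag{6}$$

Now apply (2). □

### 4.2. Averaged Model.

The Lipschitz constant can be reduced if the points of the face are allowed to move.

**THEOREM 4.2.** *For every face and every $\Delta\ge\log4n$, there is a map $r_1:\Omega\to\Theta$ with Lipschitz constant at most*

$$L=6+\frac{14\sqrt n\,\log4n}{\Delta}$$

*such that $d(r_1(x),y)\le2d(x,y)+7\Delta$ for all $x\in\Omega$ and $y\in\Theta$.*

*Proof.* Let $\xi\in\mathbf R^N$ be centered Gaussian with covariance $\sigma^2I$, where $\sigma=\Delta/(2\sqrt{2\log4n})$. Then $2\,\mathbf E\|\xi\|_\infty\le\Delta$. Define

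$$q(a)=\mathbf E\big[e^{-\|\xi\|_\infty}\,p(ae^{\xi})\big],\qquad r_1(x)=[q(\tilde x)],$$

where $ae^\xi$ is formed componentwise. By (6) and Jensen's inequality,

$$e^{-\gamma-\Delta}p(a)\le q(a)\le e^\gamma p(a).$$

Thus $q(a)\in\mathcal K$ and $d(r_1(x),r_0(x))\le2\gamma+\Delta$. Theorem 4.1 now gives

$$d(r_1(x),y)\le2d(x,y)+6\log2n+\Delta\le 2d(x,y)+7\Delta .$$

Next fix $a$ and $i$. By (6), the function $f(\xi)=e^{-\|\xi\|_\infty}p_i(ae^\xi)$ satisfies the hypothesis of Lemma 3.2. Moreover, $q_i(a)=G(0)$ and $q_i(ae^h)\le e^{\|h\|_\infty}G(h)$. Hence $q$ has Lipschitz constant at most $3+\sqrt{2\gamma N}/\sigma$ with respect to $T$. By (2), the constant of $r_1$ is at most twice this number, which is at most $L$. □

### 4.3. Blended Model.

Close to the face, an approximate nearest point can make only small jumps. We use it there, and pass gradually to $r_1$ as the distance grows.

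**THEOREM 4.3.** *Let $0<t\le s\le1$ and $\Delta\ge\log4n$. Every face has a continuous projection $r$ with*

$$\omega_r(t)\le160\Big(s+\frac{\Delta t}{s}+\frac{t\sqrt n\,\log4n}{\Delta}\Big).\tag{7}$$

*Proof.* There is a continuous projection $\pi$ with $d(x,\pi(x))\le2d(x,\Theta)$. Indeed, a nearest point to $x\notin\Theta$ satisfies this inequality throughout a neighborhood of $x$. Both $\Theta$ and the balls of $d$ are convex, so a partition of unity on $\Omega\setminus\Theta$ combines these local choices. The inequality itself gives continuity at $\Theta$.

Take $r_1$ from Theorem 4.2 and $\psi$ from Lemma 3.3, with $M=10\Delta$. Put $\alpha(x)=\min\{1,d(x,\Theta)/s\}$ and

$$r(x)=\Big[\psi(1-\alpha(x))\,\widetilde{\pi(x)}+\psi(\alpha(x))\,\widetilde{r_1(x)}\Big].\tag{8}$$

This is a continuous projection. Let $d(x,y)\le t$.

*Case 1: both points are at distance at least $s$ from $\Theta$.* Then $r=r_1$ at both, so $d(r(x),r(y))\le Lt$.

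*Case 2: one of them, say $x$, has $d(x,\Theta)<s$.* Then $d(y,\Theta)<2s$, so $d(\pi(x),\pi(y))\le7s$. Also $d(r_1(x),\pi(x))\le4+7\Delta\le M$.

Change the bracketed vector in (8) in two steps. First replace $\alpha(x)$ by $\alpha(y)$. By Lemma 3.3, this moves it by at most $8Mt/s$ in $T$. Then, keeping the coefficients fixed, replace $\pi(x),r_1(x)$ by $\pi(y),r_1(y)$. This moves it by at most $\max\{7s,Lt\}$. By (2),

$$d(r(x),r(y))\le160\,\Delta t/s+14s+2Lt.$$

Since $t\le s$, both cases give (7). □

*Proof of Theorem 1.1(ii).* For $t\le1/n$ and for $t\ge n^{-1/4}$, use $r_0$. For the remaining $t$, apply (7) with $s=t^{2/3}n^{1/6}$ and $\Delta=(tn)^{1/3}\log4n$. The three terms in parentheses are then $s$, $s\log4n$, and $s$. □

*Proof of Theorem 1.2(ii).* Apply (7) with $s=\min\{1,\eta/480\}$, $\Delta=n^{1/4}\sqrt{\log4n}$, and $t=s^2/\Delta$. Each term in parentheses is at most $s$. □

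## 5. Lower Bounds.

In this section we translate the box and take $\Omega=(-1,1)^n$. Then

$$d(x,y)=\max_j|\lambda(x_j)-\lambda(y_j)|,\qquad\lambda(v)=\log\frac{1+v}{1-v}.$$

We have $\lambda'\ge2$ everywhere, and $\lambda'\le3$ on $[-1/2,1/2]$.

A lower bound survives the addition of variables that appear in no equation, since we may set their inputs to zero and ignore their outputs.

### 5.1. A Hadamard Face.

Let $k$ be the largest power of two with $2k\le n$, so that $k>n/4$. Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $k$, whose entries are $\pm k^{-1/2}$. Apart from $n-2k$ unconstrained variables, the face is

$$\Theta=\{(v,z)\in(-1,1)^{2k}: z=\kappa Hv\},\qquad\kappa=\frac1{4\sqrt{\log n}}.\tag{9}$$

The following inequality relates the stability of a projection at two different scales.

**THEOREM 5.1.** *Let $n$ exceed an absolute constant. Let $r$ be a projection onto (9), let $0<s\le1$, and suppose that $\omega_r(13s)\le\Delta<\infty$. Then*

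$$\omega_r\Big(\frac{16\,s\,(2+\Delta)}{\sqrt n}\Big)\ge\frac{s}{12\sqrt{\log n}}.\tag{10}$$

*Proof.* We build the two blocks of the input from two correlated Gaussian vectors. The output must correlate with these vectors, while two reflection arguments bound the correlation in terms of $\omega_r$.

*Step 1: the input.* Put $\sigma=4(2+\Delta)$ and $\tau=4\sigma s/\sqrt n$. Thus $\tau$ is the argument in (10), and $\tau\ge2\sigma s/\sqrt k$.

Let $\beta:\mathbf R\to(-1,1)$ be the inverse of $v\mapsto v/4+\lambda(v)/\sigma$. Both summands are odd and increasing. Hence $\beta$ is odd and $4$-Lipschitz, $\lambda\circ\beta$ is $\sigma$-Lipschitz, and

$$\lambda(\beta(\theta))\ge\sigma/4=2+\Delta\qquad\text{for }\theta\ge1/2.\tag{11}$$

Let $\theta,\nu$ be independent standard Gaussian vectors in $\mathbf R^k$, and set

$$\theta'=\theta\cos s+\nu\sin s,\qquad\nu'=\theta\sin s-\nu\cos s.$$

Then $\theta',\nu'$ are also independent standard Gaussian vectors, and

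$$\theta=\theta'\cos s+\nu'\sin s,\qquad\theta\sin s=\nu\cos s+\nu'.\tag{12}$$

The input is

$$x=\big(\beta(\theta),\ \operatorname{clip}(\kappa H\beta(\theta'))\big),$$

where $\beta$ acts componentwise and clip truncates each component to $[-1/2,1/2]$.

Since $r$ need not be measurable, fix a Borel rounding map $Q:\Omega\to\Omega$ with countable range that moves each point by at most $\min\{s,\tau/2\}$. Write $(\bar v,\bar z)=r(Qx)$.

*Step 2: the output correlates with $\theta$.* The components of $\beta(\theta)$ are independent, symmetric, and bounded by 1. The components of $\zeta=\beta(\theta)-\beta(\theta')$ are also independent and symmetric. Apply Hoeffding's inequality, conditionally on the absolute values. Outside an event of probability at most $4k/n^2$,

$$\|H\beta(\theta)\|_\infty\le2\sqrt{\log n},\qquad\|H\zeta\|_\infty\le2\sqrt{\log n}\;\|\zeta\|/\sqrt k.$$

The components of $\theta-\theta'$ are independent centered Gaussians with variance $2-2\cos s\le s^2$. Hence $\|\zeta\|\le4\|\theta-\theta'\|\le8s\sqrt k$ with probability $1-o(1)$. All these estimates are uniform in $s$, $\Delta$, and $r$.

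When they hold, the point $y=(\beta(\theta),\kappa H\beta(\theta))$ lies in $\Theta$, and its second block lies in $[-1/2,1/2]^k$. Moreover, $d(x,y)\le3\kappa\|H\zeta\|_\infty\le12s$. Since $r(y)=y$, we get $d(r(Qx),y)\le\omega_r(13s)\le\Delta$. By (11),

$$\bar v_i\operatorname{sgn}\theta_i\ge\tanh1>3/4\qquad\text{whenever }|\theta_i|\ge1/2.$$

In all cases $\bar v_i\theta_i\ge-|\theta_i|$, and the exceptional event contributes $o(1)$ by the Cauchy–Schwarz inequality. For large $n$, therefore,

$$\mathbf E\,\bar v_i\theta_i\ge\sqrt{2/\pi}\,\Big(\tfrac74e^{-1/8}-1\Big)-o(1)\ge0.4.\tag{13}$$

*Step 3: two reflections.* Keep $\theta$ fixed and change the sign of $\nu_i$. This preserves the joint distribution. It changes only the $i$th component of $\theta'$, by at most $2s|\nu_i|$. Thus $x$ moves by at most $24\kappa s|\nu_i|/\sqrt k\le\tau|\nu_i|$, and $Qx$ moves by at most $\tau(1+|\nu_i|)$.

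By Lemma 3.1 and $\lambda'\ge2$, the component $\bar v_i$ changes by at most $\frac12(2+|\nu_i|)\,\omega_r(\tau)$. Averaging over the reflection gives

$$|\mathbf E\,\bar v_i\nu_i|\le\tfrac14\,\omega_r(\tau)\,\mathbf E(2|\nu_i|+\nu_i^2)\le\tfrac34\,\omega_r(\tau).\tag{14}$$

Next keep $\theta'$ fixed, put $\chi=(H\nu')_j$, and replace $\nu'$ by $\nu'-2\chi H^Te_j$, where $e_j$ is the $j$th unit vector. This also preserves the joint distribution, and it changes the sign of $\chi$. By (12), each component of $\theta$ changes by at most $2s|\chi|/\sqrt k$. Hence $x$ moves by at most $\tau|\chi|$, and the same calculation gives

$$|\mathbf E\,\bar z_j(H\nu')_j|\le\tfrac34\,\omega_r(\tau).\tag{15}$$

*Step 4: conclusion.* The output lies in $\Theta$, so $\bar v^T\nu'=\kappa^{-1}\bar z^TH\nu'$. Take the inner product of the second identity in (12) with $\bar v$, take expectations, and divide by $k$. By (13)–(15) and $\kappa\le1/4$,

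$$\frac s3\le0.4\sin s\le\frac34\Big(1+\frac1\kappa\Big)\omega_r(\tau)\le\frac{\omega_r(\tau)}\kappa .$$

This is (10). □

*Proof of Theorem 1.1(i).* Let $\eta=\omega_r(t)$, which we may assume finite. It is positive because $r$ fixes a face of positive dimension. Put $s=13\eta\sqrt{\log n}$. If $s>1$, then $\eta>1/(13\sqrt{\log n})$ and we are done.

Otherwise $\eta\le 1$, and Lemma 3.1 allows us to take $\Delta=1+13s\eta/t$ in Theorem 5.1. The right side of (10) exceeds $\eta$, so the argument on the left must exceed $t$. That is,

$$t\sqrt n<48s+208\,s^2\eta/t.$$

One of the two terms on the right exceeds $t\sqrt n/2$. If it is the first, then $\eta\ge c\,t\sqrt n/\sqrt{\log n}$. If it is the second, then $\eta\ge c\,t^{2/3}n^{1/6}/(\log n)^{1/3}$. □

Theorem 5.1 also shows that the blended model must pay for its gain at larger distances. If $\omega_r(1)=O(\log n)$, then (10) and Lemma 3.1 give

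$$\omega_r(t)\ge c'\min\{t\sqrt n,\ \log n\}/(\log n)^{3/2}\qquad(0<t\le1)$$

for some constant $c'>0$. Among such projections, the single model (4) is therefore optimal in the worst case at every $t\le1$, within a factor $O((\log n)^{3/2})$.

### 5.2. A Variable That Moves from Bound to Bound.

The jumps forced by Theorem 5.1 are of order at most $1/\sqrt{\log n}$. Our second example forces a variable to cross almost its entire range. It applies also to maps that do not fix the face.

**THEOREM 5.2.** *There is an absolute constant $C$ with the following property. For $0<\epsilon<1$ and $n\ge C/\epsilon^2$, there is a face $\Theta\subset(-1,1)^n$ such that, if $r:\Omega\to\Theta$ satisfies*

$$d(r(x),x)\le\Delta\quad\text{whenever}\quad d(x,\Theta)\le\log(C/\epsilon),$$

*then there are points $x^+,x^-$ within distance $\log(C/\epsilon)$ of $\Theta$, and an index $j$, with*

$$d(x^+,x^-)\le\frac{C(1+\Delta)}{\epsilon^2\sqrt n},\qquad r(x^+)_j\ge1-\epsilon,\qquad r(x^-)_j\le-1+\epsilon.$$

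*Proof.* Put $\delta=\epsilon/2500$, $k=\lfloor\delta^2n/13\rfloor$, and $J=n-k\ge12k/\delta^2$. By the choice of $C$, we may assume that $k$ exceeds any fixed absolute constant. Let $\Theta$ consist of the points $(v,z)\in\Omega$ satisfying (3). By Lemma 3.4, every point $(v,0)\in\Omega$ is within distance $\log(2/\delta)$ of $\Theta$.

*Step 1: the input.* Put $\sigma=2(1+\Delta)/\delta$ and $\tau=\sigma/\sqrt k$. For $\theta\in\mathbf R^k$, let $\hat\theta$ be obtained by rounding each component away from zero to a multiple of $\tau$. Set

$$x(\theta)=(\tanh(\hat\theta/2),0),\qquad(\bar v(\theta),\bar z(\theta))=r(x(\theta)).$$

Since $\lambda(\tanh(\hat\theta_i/2))=\hat\theta_i$, the hypothesis gives

$$1-\bar v_i\operatorname{sgn}\theta_i\le2\min\{1,e^{\Delta-|\theta_i|}\}.$$

Let $\theta$ be centered Gaussian with covariance $\sigma^2I$. Bounding the density of $\theta_i$ by its maximum, we obtain

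$$\mathbf E(1-\bar v_i\operatorname{sgn}\theta_i)\le\frac{4(1+\Delta)}{\sigma\sqrt{2\pi}}\le\delta.$$

*Step 2: one output follows a majority vote.* Let $S_j(\theta)=k^{-1/2}g_j^T\operatorname{sgn}\theta$. Then $\mathbf E|S_j|=\kappa_0\sqrt k\le1$. Taking the inner product of (3) with $\operatorname{sgn}\theta$ gives

$$\frac1J\sum_j\mathbf E\,\bar z_jS_j\ge(1-\delta)^3\kappa_0\sqrt k.$$

Hence some $j$ satisfies $\mathbf E(|S_j|-\bar z_jS_j)\le3\delta$. Fix this $j$. The integrand is nonnegative, so the set

$$\mathcal E=\{\theta:|S_j|-\bar z_jS_j>\epsilon/2\}$$

has probability at most $6/2500$.

*Step 3: a small shift reverses the vote.* Let $\theta^\pm=\theta\pm\tau g_j$. The shift has Euclidean length $\sigma$, so its Gaussian likelihood ratio has second moment $e$. By the Cauchy–Schwarz inequality,

$$\Pr(\theta^+\in\mathcal E\text{ or }\theta^-\in\mathcal E)\le2\sqrt{6e/2500}<1/6.$$

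Each of $S_j(\theta^+)-S_j(\theta)$ and $S_j(\theta)-S_j(\theta^-)$ is $2/\sqrt k$ times a binomial variable with $k$ trials. The success probability is $\Pr(0<Z<k^{-1/2})$, where $Z$ is standard Gaussian. As $k\to\infty$, both differences converge in probability to $\sqrt{2/\pi}>3/4$. The central limit theorem also gives

$$\Pr(|S_j(\theta)|\le1/4)\to\Pr(|Z|\le1/4)>0.19.$$

These distributions depend only on $k$. For $k$ above an absolute constant, the event that $S_j(\theta^+)\ge1/2$ and $S_j(\theta^-)\le-1/2$ thus has probability greater than $1/6$.

Choose $\theta$ in this event with $\theta^\pm\notin\mathcal E$. Then $\bar z_j(\theta^+)\ge1-\epsilon$ and $\bar z_j(\theta^-)\le-1+\epsilon$. Finally,

$$d(x(\theta^+),x(\theta^-))\le4\tau=O\Big(\frac{1+\Delta}{\epsilon^2\sqrt n}\Big).\qquad\square$$

Taking $\epsilon=1/2$ shows that the term $\sqrt n\log(4n)/\Delta$ in Theorem 4.2 is optimal up to its logarithm.

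*Proof of Theorem 1.2(i).* Use Theorem 5.2 with $\epsilon=\frac12e^{-\eta/2}$, and put $R=\log(C/\epsilon)$. Suppose that a projection has $\omega_r(t)\le\eta$. If $d(x,\Theta)\le R$, then Lemma 3.1 gives

$$d(r(x),x)\le R+\omega_r(R)\le\Delta:=R+\eta(1+R/t).$$

The two outputs provided by Theorem 5.2 are at distance at least $2\log((2-\epsilon)/\epsilon)>\eta$. Their inputs must therefore be more than $t$ apart. Hence $t<C'_\eta(1+1/t)/\sqrt n$, which implies $t\le C_\eta n^{-1/4}$. □

This proof uses stability only at points within the constant distance $R$ of the face.

### 5.3. Lipschitz Projections.

For completeness, we record the classical argument showing that the constant $2\sqrt n$ in Theorem 4.1 has the right order. It uses Lindenstrauss's theorem [11]: if a subspace of a finite-dimensional normed space is the range of an $L$-Lipschitz retraction, then it is the range of a linear projection of norm at most $L$.

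**PROPOSITION 5.3.** *For every $n\ge2$ there is a face on which every projection has Lipschitz constant at least $\sqrt n/4$.*

*Proof.* Use (9) with $\kappa=1$, and let $r$ be an $L$-Lipschitz projection. The ratio $d(x,y)/\|x-y\|_\infty$ tends to 2 as $x,y\to0$. By the Arzelà–Ascoli theorem, the maps $r(\epsilon x)/\epsilon$ have a subsequential limit as $\epsilon\to0$. This limit is an $L$-Lipschitz retraction, in the maximum norm, onto $X=\{(v,Hv)\}$. Hence there is a linear projection $P$ onto $X$ with $\|P\|_\infty\le L$.

The matrix $Z=\begin{pmatrix}0&H^T\\H&0\end{pmatrix}$ is the identity on $X$. Therefore

$$k=\operatorname{tr}(ZP)\le k^{-1/2}\sum_{i,j}|P_{ij}|\le2\sqrt k\,L,$$

and $L\ge\sqrt k/2>\sqrt n/4$. □

## 6. Concluding Remarks.

The nonlinear model of [16] can be replaced by a convex model whose relative sensitivity is bounded by $2\sqrt n$ for all data. A projection tuned to a given accuracy can do better, but Theorems 1.1 and 1.2 limit the gain for every possible method.

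Three questions remain open here. The first is to close the logarithmic gaps. The second is to find the bounds when the number of equations, or the dimension of the face, is much smaller than $n$. The third is computational: model (4) is a smooth convex program with $2n$ variables, but the blended model uses a $2n$-dimensional integral, and we do not know whether its stability can be attained in polynomial time.
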